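# Sampling-free failure risk estimation under re-planned control is as hard as derandomisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic trajectory optimisation relies on deterministic upper bounds on the failure risk of Gaussian chance constraints. This work studies such bounds when a bounded control is re-planned after the error has been observed, so that the safe set is a zonotope. Consider conservative estimators in dimension $d$, with accuracy required only for risks in a fixed interval inside $]0,1[$. For every fixed $\eta\in\,]0,1[$, a deterministic quasi-polynomial estimator with conservatism at most $2^{d^{1-\eta}}$ exists if and only if every promise problem solvable in randomised polynomial time is solvable in deterministic quasi-polynomial time. In that case, conservatism arbitrarily close to one is attainable. Any such estimator, or any comparable transcription, would prove $\mathsf{NEXP}\not\subset\mathsf{P/poly}$. Similar barriers are proved for high-accuracy computation of the mean width of a polytope and for approximating the volume of a projected polytope. The reduction is quasi-polynomial in general and polynomial for computations of polylogarithmic depth. It does not apply to explicitly listed constraints under a fixed feedback gain.

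**Keywords:** Gaussian chance constraints · Failure risk estimation · Transcription methods · Zonotopes · Derandomisation

## 1. Introduction

A trajectory designed under uncertainty must respect its thrust and fuel limits with a prescribed probability. Monte-Carlo sampling evaluates this probability, but its conclusions are only statistical. Designers therefore use transcriptions, which are deterministic sufficient conditions for a chance constraint [2–4]. Their price is conservatism.

Caleb, Armellin and Lizy-Destrez [1] develop this approach for multi-dimensional Gaussian constraints under linear feedback. They introduce a conservatism metric and a sampling-free risk estimate whose conservatism stays below 10 in their tests, up to dimension 25. This raises a general question: can an efficient deterministic method replace Monte-Carlo sampling, with conservatism guaranteed in every dimension?

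For an explicit list of linear constraints and a fixed risk level, pseudorandom generators do so in quasi-polynomial time [6, 7]. A fixed feedback gain, however, counts as failures some errors that an admissible control could still correct. The risk intrinsic to the vehicle is the probability that no admissible correction exists. This is still the Gaussian probability of leaving a convex polytope, and sampling estimates it with one linear program per sample. Existing hardness results concern exact or exponentially accurate evaluation, or sets given by an oracle. They do not exclude a deterministic estimate with moderate conservatism.

This work shows that, up to quasi-polynomial time, removing sampling from this one problem is equivalent to removing it from all efficient randomised algorithms. The equivalence holds with linear dynamics, box constraints on the control and identity covariance. It persists when almost exponential conservatism is tolerated. To our knowledge, no such equivalence was known for integration over convex sets described by linear constraints.

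Section 2 gives the notations and reviews earlier work. Section 3 converts a Boolean circuit into a chance constraint. Section 4 derives the consequences for risk estimates and transcriptions. Section 5 applies the construction to mean widths and volumes, and Section 6 concludes.

## 2. Background

Let $y=\bar y+Mz\in\mathbb R^d$, with $z\sim\mathcal N(0,\mathbb I_{N_z})$, be the terminal miss of a linear system without control. A sequence of $N_u$ scalar controls $u\in[-1,1]^{N_u}$ changes the miss to $y+Bu$. If $u$ is chosen after $y$ is known, the failure risk is

$$
\beta_{\rm R}=\mathbb P\big(\nexists\,u\in[-1,1]^{N_u}:\ y+Bu=0\big)=\mathbb P(y\notin\mathcal Z),\qquad \mathcal Z=B[-1,1]^{N_u}. \tag{1}
$$

The set $\mathcal Z$ is a zonotope, and $\beta_{\rm R}\le\beta$ is a two-stage chance constraint [5]. An *instance* is a triple $(B,\bar y,M)$ with rational entries. It is *isotropic* if $M=\mathbb I_d$.

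An estimate $\beta_{\rm T}\in[0,1]$ is *conservative* if $\beta_{\rm T}\ge\beta_{\rm R}$. Following [1], its conservatism is

$$
\gamma=\frac{\beta_{\rm T}}{\beta_{\rm R}}\sqrt{\frac{1-\beta_{\rm R}^2}{1-\beta_{\rm T}^2}}. \tag{2}
$$

We have $y\in\mathcal Z$ if and only if $h^{\rm T}y\le\|B^{\rm T}h\|_1$ for all $h$, and finitely many $h$ suffice. Thus (1) is a multi-dimensional Gaussian chance constraint in the sense of [1]. Its rows are given implicitly and may be exponentially numerous.

### 2.1 Deterministic methods

For $m$ explicitly listed half-spaces in $\mathbb R^n$, Chattopadhyay, De and Servedio [7] construct a Gaussian pseudorandom generator with error $\varepsilon$ and seed length $\mathrm{poly}(\log m,1/\varepsilon)+O(\log n)$. See also [6, 8]. Enumerating its seeds gives conservatism arbitrarily close to one at any fixed risk level, in quasi-polynomial time. Meka [9] gives a deterministic polynomial-time approximation scheme for the Gaussian mean width of a listed symmetric set of vectors. Recent deterministic algorithms treat structured Gaussian integrals [10] and truncated hypercubes [11].

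### 2.2 Known hardness results

Evaluating two-stage stochastic linear programs exactly, or with exponentially small error, is #P-hard [12, 13]. So is computing the exact volume of a zonotope [14]. These results apply equally to randomised algorithms, so they do not explain the role of sampling.

For convex bodies given by a membership oracle, sampling is provably necessary for efficient volume approximation [15, 16]. That argument hides information in the oracle, and does not apply when the constraints are part of the input.

### 2.3 Derandomisation

A running time is *quasi-polynomial* if it is $\exp((\log n)^{O(1)})$ on inputs of length $n$. Such bounds are closed under composition. A *promise problem* asks to distinguish two disjoint sets of inputs. We write $\mathsf{prBPP}$, $\mathsf{prQP}$ and $\mathsf{prNQP}$ for the promise problems solvable, respectively, in randomised polynomial time with error at most $1/3$, in deterministic quasi-polynomial time, and in nondeterministic quasi-polynomial time. Other classes are as in [29].

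A circuit $C:\{0,1\}^N\to\{0,1\}$, with $N\ge1$, consists of two-input NAND gates. Its size $s\ge16$ counts inputs and gates, and its depth is $T\ge1$. Let $p_C=\mathbb P(C(x)=1)$ for uniform $x$. The *gap problem* is to distinguish $p_C\le1/3$ from $p_C\ge2/3$. Every problem in $\mathsf{prBPP}$ reduces to it in polynomial time, because an algorithm with a fixed input is a circuit in its random bits.

The gap problem has a deterministic polynomial-time algorithm under a standard circuit hardness assumption [17]. Conversely, derandomising it implies circuit lower bounds that, to our knowledge, remain unproved [18]. Kabanets and Impagliazzo [19] established a barrier of this kind for polynomial identity testing, and their result is the model for ours.

## 3. From circuits to chance constraints

Throughout, $c_0$ is a sufficiently large absolute constant and

$$
S=(T\log_2 s)^{\,c_0\log_2 s/\log_2\log_2 s}. \tag{3}
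$$

This quantity is always quasi-polynomial in $s$. It is polynomial when $T\le(\log_2 s)^a$ for a fixed $a$.

The first step represents a circuit by a linear system that amplifies errors only polynomially.

**Proposition 1 (Stable linear representation).** *Given $C$, one can construct deterministically, in time $S^{O(1)}$, a matrix $A\in\{-1,0,1\}^{r\times n}$, a vector $b\in\{0,1\}^r$ and a positive integer $\kappa=O(s^3)$, with $r,n\le S$. Vectors $w\in\mathbb R^n$ have $N$ designated coordinates $w_{\rm in}$ and one designated coordinate $w_{\rm out}$. For every $x\in\{0,1\}^N$:*

1. *there is $w\in\{0,1\}^n$ with $Aw=b$, $w_{\rm in}=x$ and $w_{\rm out}=C(x)$;*
2. *every $w\in[0,1]^n$ satisfies*

$$
|w_{\rm out}-C(x)|\le\kappa\big(\|w_{\rm in}-x\|_1+\|Aw-b\|_1\big). \tag{4}
$$

Proofs are collected in the Appendix.

**Remark 1.** The classical gate-by-gate linear program [20] allows the error to double at each layer. Proposition 1 avoids this by storing every layer in an error-correcting code. The encoding comes from sum-check and degree reduction [21, 22], as used for general computations by Fortnow and Lund [23] and by Goldwasser, Kalai and Rothblum [24]. The link between space-bounded protocols and linear programs appears in Condon [25], and the local-codeword relaxation is that of [26]. No novelty is claimed for these ingredients. A direct proof is included because the quantitative bound (4) is needed.

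The next step feeds the system with Gaussian errors. Their signs are uniform random bits, but taking a sign is not a convex operation. We therefore add a large convex term whose mean is known. Set

$$
\Gamma=100N\kappa^2,\qquad \sigma=\frac1{100r},
$$

and, for $\xi=(\xi',\xi'')\in\mathbb R^N\times\mathbb R^r$, define the correction cost

$$
f(\xi)=\min_{w\in[0,1]^n}\Big\{w_{\rm out}+\|\Gamma\xi'-\kappa w_{\rm in}\|_1+\|\sigma\xi''-\kappa(Aw-b)\|_1\Big\}. \tag{5}
$$

**Proposition 2 (Mean correction cost).** *The function $f$ is Lipschitz for the Euclidean norm, with constant at most $\sqrt{\Gamma^2N+1}$. If $\xi$ is a standard Gaussian vector, then*

$$
\Big|\,\mathbb E f(\xi)-N\Big(\Gamma\sqrt{2/\pi}-\frac\kappa2\Big)-p_C\Big|\le0.02. \tag{6}
$$

Independent copies of this problem, sharing one fuel budget, turn a small difference in mean cost into a large difference in risk.

**Theorem 1 (Reduction).** *Given $C$ and an integer $k\ge1$, one can construct deterministically, in time $(kS)^{O(1)}$, an isotropic instance with $d,N_u\le kS$ such that*

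$$
p_C\le\tfrac13\implies\beta_{\rm R}\le2^{-k},\qquad\qquad p_C\ge\tfrac23\implies\beta_{\rm R}\ge1-2^{-k}. \tag{7}
$$

*The nominal miss is correctable, that is, $\bar y\in\mathcal Z$. All numerators and denominators in the instance have magnitude at most $(kS)^{O(1)}$.*

## 4. Risk estimation methods and transcriptions

### 4.1 Risk estimation

**Theorem 2 (Risk estimation is equivalent to derandomisation).** *Fix $0<\beta_1<\beta_2<1$ and $\eta\in\,]0,1[$. For the risk (1), the following statements are equivalent.*

**(a)** $\mathsf{prBPP}\subseteq\mathsf{prQP}$.

**(b)** *A deterministic algorithm, given an instance and a rational $\varepsilon\in\,]0,1/2[$, returns a conservative estimate that satisfies $\gamma\le1+\varepsilon$ whenever $\varepsilon\le\beta_{\rm R}\le1-\varepsilon$. Its running time is quasi-polynomial in the input length and $1/\varepsilon$.*

**(c)** *A deterministic quasi-polynomial algorithm returns a conservative estimate on every isotropic instance, with $\gamma\le2^{d^{1-\eta}}$ whenever $\beta_1\le\beta_{\rm R}\le\beta_2$.*

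*Moreover, if the algorithm in (c) runs in polynomial time, then, for every fixed $a$, the gap problem for circuits of depth at most $(\log_2s)^a$ is solvable in deterministic polynomial time.*

Tolerating conservatism therefore does not make the problem easier on this time scale. An estimator with conservatism $2^{d^{0.99}}$ for risks between 1% and 5% would yield one with conservatism $1.01$ on the same range.

**Remark 2.** By the last assertion, a polynomial-time estimator would also give a deterministic polynomial-time test of whether $\det(\sum_i t_iA_i)$ vanishes identically, for given integer matrices $A_i$. Indeed, the usual test substitutes random integers, and determinants have circuits of polynomial size and polylogarithmic depth [27].

### 4.2 Transcriptions

Transcriptions often contain auxiliary variables, such as risk allocations, feedback gains or multipliers. The following definition allows arbitrary ones and does not require them to be easy to find.

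Fix a rational target $\beta\in\,]0,1[$. A *transcription* is a condition $\mathcal C(B,\bar y;\lambda)$ on an isotropic instance and an auxiliary binary string $\lambda$, such that

$$
\exists\lambda:\ \mathcal C(B,\bar y;\lambda)\implies\beta_{\rm R}\le\beta .
$$

It must be checkable deterministically in time quasi-polynomial in the length of the instance. It *accepts* an instance if a suitable $\lambda$ exists.

**Theorem 3 (Transcription barrier).** *Fix $\beta$ as above and $\eta\in\,]0,1[$. For the risk (1), a transcription accepting every isotropic instance with $\beta_{\rm R}\le\beta\,2^{-d^{1-\eta}}$ exists if and only if $\mathsf{prBPP}\subseteq\mathsf{prNQP}$. If such a transcription exists, or if any of the statements (a)–(c) holds, then $\mathsf{NEXP}\not\subset\mathsf{P/poly}$.*

These theorems do not say that good deterministic methods are impossible. Under the assumption of [17], they exist. The theorems say that a proof of their guarantee would also be a proof of general derandomisation and of circuit lower bounds.

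## 5. Application to mean width and volume

The Gaussian mean width of a polytope $\mathcal P$ is $\mathbb E\max_{v\in\mathcal P}v^{\rm T}z$, where $z$ is a standard Gaussian vector.

**Theorem 4 (Geometric consequences).** *Fix $\eta\in\,]0,1[$. Each of the following deterministic algorithms, for rational polytopes given by linear inequalities, would imply $\mathsf{prBPP}\subseteq\mathsf{prQP}$ and hence $\mathsf{NEXP}\not\subset\mathsf{P/poly}$:*

1. *an algorithm approximating the Gaussian mean width within a factor $1+\varepsilon$, in time quasi-polynomial in the input length and $1/\varepsilon$;*
2. *a quasi-polynomial algorithm approximating, within a factor $2^{d^{1-\eta}}$, the volume of the projection of the polytope onto $d$ prescribed coordinates.*

Randomised polynomial-time algorithms exist for both tasks, by direct sampling and by the method of Dyer, Frieze and Kannan [16], respectively. The second item shows that derandomising volume computation meets a barrier without any oracle, when membership is decided by a linear program given in full.

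## 6. Conclusion

This work characterises when sampling can be removed from failure risk estimation under re-planned bounded control. For risks in a fixed interval, and up to quasi-polynomial time, conservatism $2^{d^{1-\eta}}$ and conservatism close to one are equally difficult to guarantee. Both are equivalent to general derandomisation. Transcriptions with auxiliary variables face the nondeterministic version of the same barrier. Explicitly listed constraints under a fixed gain behave differently, since quasi-polynomial deterministic estimates are already available for them at fixed risk levels.

The results concern the worst case as the dimension grows, and do not limit methods for a fixed small state dimension. Two questions are not settled here. The first is whether Proposition 1 holds with polynomial size at every depth, which would make Theorem 2 an equivalence for polynomial time. The second is whether the explicitly listed constraints of [1] admit bounded conservatism in deterministic polynomial time for every covariance.

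## Appendix

### Proof of Proposition 1

*Parameters.* Let
$$h=\lceil\sqrt{\log_2s}\,\rceil,\qquad m=\lceil\log_hs\rceil,\qquad D=3h,\qquad \Lambda=(2m+2)T.$$
Choose a prime $q\in[2\Lambda D,4\Lambda D]$. Let $\mathbb F$ be the field with $q$ elements and $H=\{0,\dots,h-1\}\subset\mathbb F$. Note that $s\le h^m\le hs$.

A function $v:H^j\to\mathbb F$ has a unique polynomial extension $\hat v$ of degree less than $h$ in each variable. Let $L_c$, $c\in H$, be the univariate Lagrange polynomials of $H$.

*Evaluation of the circuit.* Give each input and gate an address in $H^m$. For a gate $a$, let $\pi_0(a),\pi_1(a)$ be its arguments, and set $\alpha(a)=1$, $\alpha'(a)=-1$. For every other address, set $\pi_0(a)=\pi_1(a)=a$, $\alpha(a)=0$ and $\alpha'(a)=1$. Let $v_0$ equal $x$ on the inputs and zero elsewhere, and put

$$
v_t(a)=\alpha(a)+\alpha'(a)\,v_{t-1}(\pi_0(a))\,v_{t-1}(\pi_1(a)).
$$

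All these values are bits, and the inputs never change. By induction, $v_t$ is correct at every gate of depth at most $t$. Hence $v_T$ equals $C(x)$ at the output address.

*Polynomial tables.* Let $E(a,i,a')$ be the indicator on $H^m\times H\times H^m$ of the condition "$i\in\{0,1\}$ and $a'=\pi_i(a)$". We pass from $\hat v_{t-1}$ to $\hat v_t$ through the following $2m+2$ polynomials:

$$
\begin{aligned}
U_m(a,i,a')&=\hat E(a,i,a')\,\hat v_{t-1}(a'),\\
U_{j-1}(a,i,a'_1,\dots,a'_{j-1})&=\sum_{c\in H}U_j(a,i,a'_1,\dots,a'_{j-1},c),&&j=m,\dots,1,\\
V_0(a)&=\hat\alpha(a)+\hat\alpha'(a)\,U_0(a,0)\,U_0(a,1),\\
V_j(a)&=\sum_{c\in H}L_c(a_j)\,V_{j-1}(a_1,\dots,a_{j-1},c,a_{j+1},\dots,a_m),&&j=1,\dots,m.
\end{aligned}
$$

For $a\in H^m$ and $i\in\{0,1\}$, we have $U_0(a,i)=v_{t-1}(\pi_i(a))$. Thus every $V_j$ agrees with $v_t$ on $H^m$. Since $V_m$ has degree less than $h$ in each variable, $V_m=\hat v_t$.

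Each polynomial in the list has degree at most $D$ in each variable. Each of its values is determined by the restriction of the preceding polynomial to one axis-parallel line. Neither the line nor the rule depends on $x$.

*The network.* We arrange these values in levels of nodes $\nu$, each with a true value $Z_\nu(x)\in\mathbb F$. A node above level zero has parents $(\nu_i)_{i\in I_\nu}$ in the preceding level, a code $\mathcal G_\nu\subseteq\mathbb F^{I_\nu}$, and a rule $\phi_\nu:\mathcal G_\nu\to\mathbb F$. The true values of its parents form a word $g^x_\nu\in\mathcal G_\nu$, and $\phi_\nu(g^x_\nu)=Z_\nu(x)$. Distinct words of $\mathcal G_\nu$ differ in at least $\Delta_\nu$ positions.

- Level zero consists of the addresses $a\in H^m$, with values $v_0(a)$.
- For $1\le j\le m$, level $j$ consists of the points $a\in\mathbb F^j\times H^{m-j}$, with values $\hat v_0(a)$. The $h$ parents are obtained by replacing $a_j$ with each $c\in H$. The code is $\mathbb F^H$, the rule is Lagrange interpolation, and $\Delta_\nu=1$.
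- The remaining $\Lambda$ levels are the full tables over $\mathbb F$ of the polynomials above, for $t=1,\dots,T$. The parents are the $q$ points of the relevant line. The code consists of the evaluations of univariate polynomials of degree at most $D$, and $\Delta_\nu=q-D$.

*The linear system.* The coordinates of $w$ are variables $p_\nu(c)$ for $c\in\mathbb F$ and, above level zero, $\mu_\nu(g)$ for $g\in\mathcal G_\nu$. Impose $\sum_cp_\nu(c)=1$ at every node. Above level zero, impose

$$
\sum_{g:\,g_i=c}\mu_\nu(g)=p_{\nu_i}(c),\qquad p_\nu(c)=\sum_{g:\,\phi_\nu(g)=c}\mu_\nu(g)\qquad(i\in I_\nu,\ c\in\mathbb F). \tag{8}
$$

At level zero, impose $p_a(c)=0$ for $c\notin\{0,1\}$, and also $p_a(1)=0$ if $a$ is not an input. These equations form $Aw=b$. Let $w_{\rm in}$ collect the values $p_a(1)$ at the inputs. Let $w_{\rm out}=p_{\nu_*}(1)$, where $\nu_*$ is the output address in the last table.

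The numbers of variables and equations, and the construction time, are $q^{O(m+D)}$. Since $q=O(T\log^2s)$ and $m+D=O(\log s/\log\log s)$, the stated bounds follow. Taking $p_\nu$ and $\mu_\nu$ to be the point masses at $Z_\nu(x)$ and $g_\nu^x$ proves item 1.

*Stability.* Fix $x$ and $w\in[0,1]^n$. Write

$$
\rho=\|Aw-b\|_1,\qquad \delta_\nu=\sum_{c\ne Z_\nu(x)}p_\nu(c).
$$

The equations at level zero give $\delta_a\le\|w_{\rm in}-x\|_1+\rho$. For a higher node, let $\rho_1$ and $\rho_2$ be the total absolute residuals of the two families in (8), so that $\rho_1+\rho_2\le\rho$. Each wrong word differs from $g_\nu^x$ in at least $\Delta_\nu$ positions. Therefore

$$
\Delta_\nu\sum_{g\ne g^x_\nu}\mu_\nu(g)\le\sum_{i\in I_\nu}\ \sum_{g:\,g_i\ne Z_{\nu_i}(x)}\mu_\nu(g)\le\sum_{i\in I_\nu}\delta_{\nu_i}+\rho_1 .
$$

The second family gives $\delta_\nu\le\sum_{g\ne g_\nu^x}\mu_\nu(g)+\rho_2$. Consequently,

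$$
\delta_\nu\le\frac{|I_\nu|}{\Delta_\nu}\max_i\delta_{\nu_i}+\rho .
$$

The factors $|I_\nu|/\Delta_\nu$ are at least one, and their product over all levels is

$$
h^m(1-D/q)^{-\Lambda}\le\frac{hs}{1-\Lambda D/q}\le2hs .
$$

Hence $\delta_{\nu_*}\le2hs\big(\|w_{\rm in}-x\|_1+(m+\Lambda+1)\rho\big)$. The normalisation at $\nu_*$ gives $|w_{\rm out}-C(x)|\le\delta_{\nu_*}+\rho$. Thus (4) holds with $\kappa=2hs(m+\Lambda+2)$, which is $O(s^3)$ because $T\le s$. ∎

### Proof of Proposition 2

For fixed $w$, a perturbation $\zeta$ of $\xi$ changes the objective of (5) by at most
$$\Gamma\|\zeta'\|_1+\sigma\|\zeta''\|_1\le\sqrt{\Gamma^2N+\sigma^2r}\;\|\zeta\|_2 .$$
The minimum inherits this bound, and $\sigma^2r\le1$.

Let $x_a=1$ if $\xi'_a>0$ and $x_a=0$ otherwise. Call $a$ *exceptional* if $0<\Gamma\xi_a'<\kappa$, and let $N_{\rm e}$ be the number of exceptional indices. For every other index and every $t\in[0,1]$,

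$$
|\Gamma\xi'_a-\kappa t|=\Gamma|\xi'_a|-\kappa x_a+\kappa|t-x_a| .
$$

For an exceptional index, the two sides differ by at most $2\kappa$. By Proposition 1,

$$
\min_{w\in[0,1]^n}\big\{w_{\rm out}+\kappa\|w_{\rm in}-x\|_1+\kappa\|Aw-b\|_1\big\}=C(x).
$$

Combining these facts gives the pointwise estimate

$$
\Big|f(\xi)-\sum_{a=1}^N\big(\Gamma|\xi_a'|-\kappa x_a\big)-C(x)\Big|\le2\kappa N_{\rm e}+\sigma\|\xi''\|_1 . \tag{9}
$$

For Gaussian $\xi$, the vector $x$ is uniform, and $\mathbb EN_{\rm e}\le N\kappa/(2\Gamma)$ because the Gaussian density is below $1/2$. The right-hand side of (9) thus has mean at most $N\kappa^2/\Gamma+\sigma r=0.02$. This proves (6). ∎

### Proof of Theorem 1

Compute a multiple $\theta$ of $1/100$ within $0.01$ of $N(\Gamma\sqrt{2/\pi}-\kappa/2)+1/2$. Then $\theta\ge1$. Since $1/6-0.03>1/8$, Proposition 2 gives

$$
p_C\le\tfrac13\implies\mathbb Ef\le\theta-\tfrac18,\qquad p_C\ge\tfrac23\implies\mathbb Ef\ge\theta+\tfrac18 . \tag{10}
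$$

Set $J=128(k+1)(\Gamma^2N+2)$ and $R=J(\theta+1)$. Let $z=(z_0,\xi_1,\dots,\xi_J)$ be a standard Gaussian vector of dimension $d=1+J(N+r)$. Introduce the bounded variables

$$
w_j\in[0,1]^n,\qquad e_j^+,e_j^-\in[0,R]^{N+r},\qquad e_0\in[0,R],
$$

and the equations

$$
\begin{aligned}
\begin{pmatrix}\Gamma\xi_j'\\ \sigma\xi_j''\end{pmatrix}&=\kappa\begin{pmatrix}w_{j,\rm in}\\ Aw_j-b\end{pmatrix}+e_j^+-e_j^-,\qquad j=1,\dots,J,\\
J\theta+z_0&=e_0+\sum_{j=1}^J\Big(w_{j,\rm out}+\mathbf 1^{\rm T}(e_j^++e_j^-)\Big).
\end{aligned} \tag{11}
$$

Write each variable as the midpoint of its interval plus its half-width times a control in $[-1,1]$. Divide the rows in the first line by $\Gamma$ or $\sigma$, as appropriate. The system becomes $\bar y+z+Bu=0$, which is an isotropic instance. We have $J\le k\,s^{O(1)}$ and $r,n\le q^{O(m+D)}$, so $d,N_u\le kS$ when $c_0$ is large enough. All entries have common denominator $200\Gamma$ and magnitude at most $(kS)^{O(1)}$.

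Let $G(z)=\sum_jf(\xi_j)-z_0$. If (11) is feasible, then $G\le J\theta$ by the definition of $f$.

Conversely, suppose that $G\le J\theta$ and $z_0\le J$. Choose each $w_j$ as a minimiser in (5). Let $e_j^\pm$ be the positive and negative parts of the resulting residual, and let $e_0=J\theta-G$. These values solve (11). They respect the upper bounds, because the non-negative terms of the last equation sum to $J\theta+z_0\le R$. Therefore

$$
\mathbb P(G>J\theta)\le\beta_{\rm R}\le\mathbb P(G>J\theta)+\mathbb P(z_0>J). \tag{12}
$$

Item 1 of Proposition 1, with $x=0$, gives $f(0)\le1\le\theta$. Hence $z=0$ is feasible, which means $\bar y\in\mathcal Z$.

For an $\ell$-Lipschitz function of a standard Gaussian vector, each one-sided deviation of size $t$ from the mean has probability at most $e^{-t^2/(2\ell^2)}$ [28]. For $G$, we may take $\ell^2=J(\Gamma^2N+2)$. A one-sided deviation of $J/8$ thus has probability at most $e^{-(k+1)}$. Also, $\mathbb P(z_0>J)\le e^{-(k+1)}$. Since $2e^{-(k+1)}\le2^{-k}$, equations (10) and (12) give (7). ∎

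### Proof of Theorem 2

*A sampling lemma.* Given an instance, a rational $t$, and a number $\tau$ whose reciprocal is an integer written in unary, distinguishing $\beta_{\rm R}\le t$ from $\beta_{\rm R}\ge t+\tau$ is in $\mathsf{prBPP}$.

To prove this, let $Q$ be the least power of two with $Q\ge8N_z/\tau$, and let $\Phi$ be the standard Gaussian distribution function. In time polynomial in $Q$, compute rationals $t_1,\dots,t_Q$ with $(j-1)/Q<\Phi(t_j)<j/Q$. The uniform law on these points gives every interval its Gaussian probability within $2/Q$.

The set $\{z:\bar y+Mz\in\mathcal Z\}$ is convex, so it meets every line in an interval. Replacing the coordinates of $z$ one at a time by the discrete law therefore changes its probability by at most $2N_z/Q\le\tau/4$. Membership of a discrete sample is a linear feasibility problem. Hence $O(\tau^{-2})$ samples distinguish the two cases with error at most $1/3$.

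*(a) ⇒ (b).* Take $\tau=1/\lceil16/\varepsilon^2\rceil$. Apply a deterministic solver for the preceding promise problem at $t=0,\tau,2\tau,\dots,1$. Let $t_*$ be the first value at which it answers "$\beta_{\rm R}\le t$". Such a value exists, since the solver must give this answer at $t=1$. Its correctness gives $t_*-\tau<\beta_{\rm R}<t_*+\tau$. Thus $\beta_{\rm T}=\min(1,t_*+\tau)$ satisfies

$$
\beta_{\rm R}\le\beta_{\rm T}\le\beta_{\rm R}+\varepsilon^2/8 .
$$

The derivative of $\ln(t/\sqrt{1-t^2})$ is $1/(t(1-t^2))$, which is at most $4/\varepsilon$ on $[\varepsilon/2,1-\varepsilon/2]$. If $\beta_{\rm R}\in[\varepsilon,1-\varepsilon]$, it follows that $\gamma\le e^{\varepsilon/2}\le1+\varepsilon$.

*(b) ⇒ (c).* Fix a positive rational $\varepsilon<\min(\beta_1,1-\beta_2)$. Then $\gamma\le2\le2^{d^{1-\eta}}$ on the required interval.

*(c) ⇒ (a).* Fix a rational $t_0>0$ such that $\beta_0=2(1-\Phi(t_0))$ lies in $]\beta_1,\beta_2[$. Given $C$, apply Theorem 1 with an integer $k=S^{O(1/\eta)}$ satisfying

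$$
k\ge\max\{k_0,(8S)^{1/\eta}\}, \tag{13}
$$

where $k_0$ is a sufficiently large constant. Append an independent standard Gaussian coordinate with its own control, of coefficient $t_0$. The new instance is isotropic, with risk $\beta'=1-(1-\beta_0)(1-\beta_{\rm R})$. Its dimension $d'$ satisfies $d'^{\,1-\eta}\le(2kS)^{1-\eta}\le k/4$.

If $p_C\ge2/3$, then $\beta_{\rm T}\ge\beta'\ge1-2^{-k}$, because the estimate is conservative.

If $p_C\le1/3$, then $\beta'\in[\beta_0,\beta_0+2^{-k}]\subseteq[\beta_1,\beta_2]$. With $c_2=\beta_2/\sqrt{1-\beta_2^2}$, the conservatism bound gives $\beta_{\rm T}/\sqrt{1-\beta_{\rm T}^2}\le c_2\,2^{k/4}$. Hence

$$
1-\beta_{\rm T}\ge\frac{1-\beta_{\rm T}^2}2\ge\frac1{2(1+c_2^2\,2^{k/2})}>2^{-k}.
$$

Comparing $\beta_{\rm T}$ with $1-2^{-k}$ therefore solves the gap problem. The instance is constructed in time $S^{O(1/\eta)}$, so the total time is quasi-polynomial in $s$. It is polynomial if the estimator is polynomial and the depth is polylogarithmic. ∎

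### Proof of Theorem 3

Suppose the transcription exists. Given an input to a problem in $\mathsf{prBPP}$, let $C$ output one when the randomised algorithm rejects. Apply Theorem 1 with $k$ as in (13), taking $k_0$ so large that $2^{-3k/4}\le\beta<1-2^{-k}$.

For a positive input, $\beta_{\rm R}\le2^{-k}\le\beta\,2^{-d^{1-\eta}}$, so the transcription accepts. For a negative input, $\beta_{\rm R}>\beta$, so it does not. Guessing $\lambda$ proves $\mathsf{prBPP}\subseteq\mathsf{prNQP}$.

Conversely, the sampling lemma puts the problem of distinguishing $\beta_{\rm R}\le\beta/2$ from $\beta_{\rm R}>\beta$ in $\mathsf{prBPP}$. If this problem belongs to $\mathsf{prNQP}$, its verifier is the required transcription.

Finally, suppose $\mathsf{prBPP}\subseteq\mathsf{prNQP}$, which also follows from (a). Then $\mathsf{MA}\subseteq\mathsf{NQP}$: guess the prover's message, together with a certificate that the randomised verifier accepts it with high probability. Impagliazzo, Kabanets and Wigderson [18] prove that $\mathsf{NEXP}\subset\mathsf{P/poly}$ implies $\mathsf{NEXP}=\mathsf{MA}$. That inclusion would therefore give $\mathsf{NEXP}\subseteq\mathsf{NQP}$, contradicting the nondeterministic time hierarchy theorem [29]. ∎

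### Proof of Theorem 4

In both cases it suffices to solve the gap problem in quasi-polynomial time. The circuit lower bound then follows from Theorem 3.

*Mean width.* With the notations of Section 3, consider

$$
\mathcal P=\Big\{\Big(\Gamma w_{\rm in},\ t,\ \frac{w}{100n}\Big):\ w\in[0,1]^n,\ Aw=b,\ 0\le t\le w_{\rm out}\Big\}.
$$

The last block determines $w$, so $\mathcal P$ has an explicit description by linear inequalities. Let $(\xi',g,\zeta)$ be a standard Gaussian vector with the same blocks. Define $x$ from the signs of $\xi'$ as before, and write $g_+=\max(g,0)$.

The last block changes the support function by at most $\|\zeta\|_1/(100n)$, whose mean is at most $0.01$. Without that block, the support function is

$$
\Gamma\sum_a(\xi_a')_++\max_{w\in[0,1]^n,\ Aw=b}\Big\{g_+w_{\rm out}-\Gamma\sum_a|\xi'_a|\,|w_{{\rm in},a}-x_a|\Big\}.
$$

By Proposition 1, the maximum lies between $g_+C(x)$ and $g_+C(x)+\sum_a(\kappa g_+-\Gamma|\xi'_a|)_+$. For $c\ge0$, we have $\mathbb E(c-\Gamma|\xi_a'|)_+\le c^2/\Gamma$. The last sum therefore has mean at most $N\kappa^2/\Gamma=0.01$.

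The mean width is thus within $0.02$ of $(\Gamma N+p_C)/\sqrt{2\pi}$, and is at most $\Gamma N$. Taking $\varepsilon=1/(100\Gamma N)$ adds an error of at most $0.01$. The two cases of the gap problem are separated by $1/(3\sqrt{2\pi})>0.13$, so they can be distinguished.

*Volume.* Consider

$$
\mathcal K=\big\{(\xi',t)\in[-1,1]^N\times\mathbb R:\ f(\xi',0)\le t\le2\Gamma N\big\}.
$$

Introducing $w$ and $e^\pm$ as in (11) expresses $\mathcal K$ as a coordinate projection of an explicit polytope. On the cube, $f(\xi',0)\le1+N(\Gamma+\kappa)\le2\Gamma N$. Average (9) over uniform $\xi'\in[-1,1]^N$, for which $\mathbb EN_{\rm e}=N\kappa/(2\Gamma)$. This gives

$$
\big|\,2^{-N}\operatorname{vol}(\mathcal K)-(V-p_C)\big|\le0.01,\qquad V=2\Gamma N-\tfrac12N(\Gamma-\kappa).
$$

Thus $2^{-N}\operatorname{vol}(\mathcal K)$ is at least $V-0.35$ in one case of the gap problem, and at most $V-0.65$ in the other. The ratio of these two known thresholds is at least $1+0.15/(\Gamma N)\ge2^{1/(10\Gamma N)}$.

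The Cartesian power $\mathcal K^j$ is again a coordinate projection of an explicit polytope, now in dimension $d=j(N+1)$. Its two volume thresholds have ratio at least $2^{j/(10\Gamma N)}$. For a suitable $j=s^{O(1/\eta)}$, this exceeds $2^{2d^{1-\eta}}$, the square of the approximation factor. The assumed algorithm therefore distinguishes the two cases. ∎

## References

1. T. Caleb, R. Armellin, S. Lizy-Destrez. Chance constraints transcription and failure risk estimation for stochastic trajectory optimisation. arXiv:2502.15949, 2025.
2. L. Blackmore, M. Ono, B. C. Williams. Chance-constrained optimal path planning with obstacles. *IEEE Trans. Robotics* 27, 2011.
3. J. Ridderhof, J. Pilipovsky, P. Tsiotras. Chance-constrained covariance control for low-thrust minimum-fuel trajectory optimization. *AAS/AIAA Astrodynamics Specialist Conference*, 2020.
4. A. Nemirovski, A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.* 17, 2006.
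5. X. Liu, S. Küçükyavuz, J. Luedtke. Decomposition algorithms for two-stage chance-constrained programs. *Math. Program.* 157, 2016.
6. P. Harsha, A. Klivans, R. Meka. An invariance principle for polytopes. *J. ACM* 59, 2012.
7. E. Chattopadhyay, A. De, R. A. Servedio. Simple and efficient pseudorandom generators from Gaussian processes. *Computational Complexity Conference*, 2019.
8. R. O'Donnell, R. A. Servedio, L.-Y. Tan. Fooling polytopes. *J. ACM* 69, 2022.
9. R. Meka. A polynomial time approximation scheme for computing the supremum of Gaussian processes. *Ann. Appl. Probab.* 25, 2015.
10. A. Barvinok. Computing Gaussian and exponential integrals in $\mathbb R^n$. arXiv:2606.23556, 2026.
11. K. Gunluk. Deterministic volume estimation of truncated hypercubes. arXiv:2605.19809, 2026.
12. M. Dyer, L. Stougie. Computational complexity of stochastic programming problems. *Math. Program.* 106, 2006.
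13. G. A. Hanasusanto, D. Kuhn, W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Math. Program.* 159, 2016.
14. M. Dyer, P. Gritzmann, A. Hufnagel. On the complexity of computing mixed volumes. *SIAM J. Comput.* 27, 1998.
15. I. Bárány, Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.* 2, 1987.
16. M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38, 1991.
17. R. Impagliazzo, A. Wigderson. P = BPP if E requires exponential circuits. *STOC*, 1997.
18. R. Impagliazzo, V. Kabanets, A. Wigderson. In search of an easy witness: exponential time vs. probabilistic polynomial time. *J. Comput. Syst. Sci.* 65, 2002.
19. V. Kabanets, R. Impagliazzo. Derandomizing polynomial identity tests means proving circuit lower bounds. *Comput. Complexity* 13, 2004.
20. D. Dobkin, R. J. Lipton, S. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.* 8, 1979.
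21. C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *J. ACM* 39, 1992.
22. A. Shen. IP = PSPACE: simplified proof. *J. ACM* 39, 1992.
23. L. Fortnow, C. Lund. Interactive proof systems and alternating time–space complexity. *Theoret. Comput. Sci.* 113, 1993.
24. S. Goldwasser, Y. T. Kalai, G. N. Rothblum. Delegating computation: interactive proofs for muggles. *J. ACM* 62, 2015.
25. A. Condon. *Computational Models of Games*. MIT Press, 1989.
26. J. Feldman, M. J. Wainwright, D. R. Karger. Using linear programming to decode binary linear codes. *IEEE Trans. Inform. Theory* 51, 2005.
27. S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inform. Process. Lett.* 18, 1984.
28. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
29. S. Arora, B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.
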